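# True models of computable Bayes models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which probability measures occur as conditional distributions (true models) of a computable probability measure on binary sample and parameter sequences (a computable Bayes model). We show that a distribution on probability measures is the distribution of the true model in such a Bayes model if and only if the values of finite decision problems under it are uniformly lower semicomputable. The Bayes model can be chosen consistent if and only if, in addition, the true model is almost surely a measurable function of the sample. For computable consistent Bayes models, this distribution determines the set of true models at Martin-Löf random (ML-random) parameters, and its possible atoms are exactly the normalized upper semicomputable measures. Both statements fail without consistency. Among the normalized lower semicomputable measures, we identify those that are true at some ML-random parameter. Finally, a stationary ergodic true model at an ML-random parameter is computable from that parameter.

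**Highlights**

- The distributions of true models in computable Bayes models are characterized.
- Without consistency, the true models at ML-random parameters depend on the parametrization.
- Some measures with density arbitrarily close to 1 are true at no ML-random parameter of any computable Bayes model.
- Conditional blind randomness is well-defined when all true models are stationary and ergodic.

## 1. Introduction

We study conditional distributions in the setting of Takahashi [19]. A Bayes model is a probability measure $P$ on pairs $(x,y)$ of infinite binary sequences, where $x$ is the sample and $y$ is the parameter. If $P$ is computable, the conditional distribution $P(\cdot\mid y)$ is defined, as a limit, at every parameter that is ML-random with respect to (w.r.t.) the prior. We call it the *true model* at $y$.

Only the joint measure is required to be computable. The true model need not be computable from the parameter, as examples of Ackerman, Freer and Roy [1], Bauwens [2] and Takahashi [18] show; see also the survey [3]. In [19], a consistent Bayes model of this kind is used to show that conditional blind randomness is ill-defined. One of its true models is the uniform distribution on $[\alpha,1]$, where $\alpha$ is Chaitin's number.

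These works give examples but do not describe the class to which the examples belong. We ask *which models can be true*. To our knowledge this question has not been considered. It has three forms.

1. Which distributions on probability measures are distributions of the true model?
2. Does that distribution determine the true models at ML-random parameters, or do they depend on the parametrization?
3. Which individual measures are true with positive probability, or at some ML-random parameter?

Theorem 2.4 part 1 answers the first question completely, both for general and for consistent computable Bayes models. Part 2 answers the second: the parametrization is irrelevant for consistent models, but not in general.

Parts 3 and 4 concern the third question. In consistent models, the measures that can be true with positive probability are the normalized upper semicomputable ones, of which Takahashi's example is an instance. Lower semicomputable measures behave differently. If the uniform density is raised slightly on an effectively closed set and then normalized, the result can be true with positive probability. If it is raised on a suitable effectively open set, the result is true at no ML-random parameter of any computable Bayes model. We do not obtain a criterion for arbitrary measures at ML-random parameters.

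Part 5 shows that the ill-definedness found in [19] cannot occur when the true models are stationary and ergodic.

Section 2 states the main theorem and Section 3 proves it. Section 4 treats parameters that are random relative to the halting problem, and applies the criterion to ergodic decompositions and Dirichlet processes.

## 2. Main theorem

We write $\Omega$ for the set of infinite binary sequences, $S$ for the set of finite binary strings, and $\lambda$ for the empty string. The prefix of $x$ of length $n$ is $x^n$, except that $0^n$, $1^n$, $0^\infty$ and $1^\infty$ denote repetitions. The prefix relation is $\sqsubseteq$, and $\Delta(\sigma)$ is the cylinder of $\sigma\in S$. For a measure $\mu$ we write $\mu(\sigma):=\mu(\Delta(\sigma))$.

Let $U$ be the uniform measure, and let $\mathcal M$ be the compact space of probability measures on $\Omega$ with the weak topology. A finite measure $\kappa$ is upper (lower) semicomputable if $\kappa(\sigma)$ is so, uniformly in $\sigma$. We call $\mu\in\mathcal M$ a *normalized* upper (lower) semicomputable measure if $c\mu$ is upper (lower) semicomputable for some real $c>0$. The constant $c$ need not be computable.

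A Bayes model $P$ is a probability measure on $X\times Y$, where $X=Y=\Omega$. Its marginals are $P_X$ and the prior $P_Y$. Put
$$P(\sigma,\tau):=P(\Delta(\sigma)\times\Delta(\tau)),\qquad P(\sigma\mid\tau):=P(\sigma,\tau)/P_Y(\tau)\quad\text{if }P_Y(\tau)>0.$$
A pair of sequences is treated as one parameter by interleaving. $P$ is *consistent* if the posterior given $x^n$ converges weakly to $\delta_y$ for $P$-almost all $(x,y)$.

Let $\mathcal R^\mu$ be the set of ML-random points w.r.t. $\mu$, and $\mathcal R^{\mu,B}$ the corresponding set with oracle $B$. For noncomputable $\mu$ the tests are blind, i.e. they have no access to $\mu$. Put $\mathcal R^P_y:=\{x\mid (x,y)\in\mathcal R^P\}$.

**Theorem 2.1** (Takahashi [17], [19, Theorems 2.1, 2.4, 3.1, 3.2 and 3.4]). *Assume that $P$ is computable.*

1. *For $y\in\mathcal R^{P_Y}$, the limits $P(\sigma\mid y):=\lim_m P(\sigma\mid y^m)$ exist and define a probability measure.*
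2. *$P(\mathcal R^P_y\mid y)=1$ if $y\in\mathcal R^{P_Y}$, and $\mathcal R^P_y=\emptyset$ otherwise. Moreover $\mathcal R^{P_X}=\bigcup_y\mathcal R^P_y$.*
3. *$P$ is consistent if and only if there is a measurable $g\colon X\to Y$ with $P(g^{-1}(y)\mid y)=1$ for almost all $y$, and if and only if the sets $\mathcal R^P_y$ are pairwise disjoint.*
4. *If $y\in\mathcal R^{P_Y}$ and $P(\cdot\mid y)$ is computable with oracle $y$, then $\mathcal R^P_y=\mathcal R^{P(\cdot\mid y),y}$. If $P(\cdot\mid y)$ is computable with oracle $y$ for every $y\in\mathcal R^{P_Y}$, then*
$$\mathcal R^{P_X}=\bigcup_{y\in\mathcal R^{P_Y}}\mathcal R^{P(\cdot\mid y)}=\bigcup_{y\in\mathcal R^{P_Y}}\mathcal R^{P(\cdot\mid y),y}.\tag{1}$$

The failure of (1) in general is the reason why blind randomness is called ill-defined in [19].

**Definition 2.2.** The *mixing measure* $\Pi_P$ of a Bayes model $P$ is the distribution of $P(\cdot\mid y)\in\mathcal M$ under the prior. For computable $P$, the set of true models is
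$$\mathcal T(P):=\{P(\cdot\mid y)\mid y\in\mathcal R^{P_Y}\}.$$

**Definition 2.3.** A *decision problem* of length $\ell$ is a function $u\colon\{0,1\}^\ell\times A\to\mathbb Q$, where $A$ is a finite nonempty set of actions. For $\mu\in\mathcal M$ and a Borel probability measure $\Pi$ on $\mathcal M$, put
$$\phi_u(\mu):=\max_{a\in A}\sum_{|\sigma|=\ell}u(\sigma,a)\mu(\sigma),\qquad V_\Pi(u):=\int\phi_u\,d\Pi .$$
We say that $\Pi$ has *lower semicomputable values* if $\{(u,q)\mid q\in\mathbb Q,\ q<V_\Pi(u)\}$ is recursively enumerable (r.e.). We call $\Pi$ *orthogonal* if there is a measurable $f\colon\Omega\to\mathcal M$ with $\mu(f^{-1}(\mu))=1$ for $\Pi$-almost all $\mu$.

The value $V_\Pi(u)$ is the expected utility of someone who is told the true model and must act before the sample is drawn.

**Theorem 2.4** (Main theorem).

1. *$\Pi$ is the mixing measure of a computable Bayes model if and only if it has lower semicomputable values. It is the mixing measure of a computable and consistent Bayes model if and only if it has lower semicomputable values and is orthogonal.*

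2. *Assume that $P$ and $Q$ are computable and consistent and that $\Pi_P=\Pi_Q$. If $(x,y)\in\mathcal R^P$ and $(x,z)\in\mathcal R^Q$, then $P(\cdot\mid y)=Q(\cdot\mid z)$. Hence $\mathcal T(P)=\mathcal T(Q)$. Without consistency, there are computable $P$ and $Q$ with $\Pi_P=\Pi_Q$ and $\mathcal T(P)\ne\mathcal T(Q)$.*

3. *A measure $\mu$ is an atom of $\Pi_P$ for some computable and consistent $P$ if and only if it is a normalized upper semicomputable measure. Consistency cannot be omitted here. A real $p\in[0,1]$ equals $P(1\mid y)$ with positive prior probability for some computable $P$ if and only if it is a difference of two lower semicomputable reals.*

4. *A normalized lower semicomputable measure $\mu$ belongs to $\mathcal T(P)$ for some computable $P$ if and only if there is a uniformly computable sequence $\rho_1,\rho_2,\ldots\in\mathcal M$ such that*
$$\forall\epsilon>0\ \exists i\quad \mu\le(1+\epsilon)\rho_i.\tag{2}$$
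*The "if" part holds for every $\mu\in\mathcal M$. For every $\epsilon>0$, there is $\mu\in\mathcal M$ with $(1-\epsilon)U\le\mu\le(1+\epsilon)U$ that belongs to $\mathcal T(P)$ for no computable $P$.*

5. *Assume that $P$ is computable, $y\in\mathcal R^{P_Y}$, and $P(\cdot\mid y)$ is stationary and ergodic. Then $P(\cdot\mid y)$ is computable with oracle $y$. In particular, (1) holds if all members of $\mathcal T(P)$ are stationary and ergodic.*

The proof is completed at the end of Section 3.

## 3. Mixing measures and ML-randomness

An *array of level $n$* is a real function on $\{0,1\}^n\times\{0,1\}^n$. For a Bayes model $P$, let $P^{[n]}$ be the array $(P(\sigma,\tau))_{|\sigma|=|\tau|=n}$. For an array $c$ of level at least $n$, define $c^{[n]}$ by summing over extensions. This operation does not increase the $\ell^1$ norm.

For an array $c$ of level $n$ and a decision problem $u$ of length $\ell\le n$, put
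$$v(c,u):=\sum_{|\tau|=n}\max_{a}\sum_{|\sigma|=n}u(\sigma^\ell,a)\,c(\sigma,\tau).$$
For arrays of the same level,
$$|v(c,u)-v(c',u)|\le\|u\|_\infty\|c-c'\|_1.\tag{3}$$

**Lemma 3.1.** *For every Bayes model $P$, the numbers $v(P^{[n]},u)$ increase to $V_{\Pi_P}(u)$. The differences $\phi_u-\phi_{u'}$ are uniformly dense in $C(\mathcal M)$, so $\Pi$ is determined by its values.*

Proof) We have $v(P^{[n]},u)=\int\phi_u(P(\cdot\mid y^n))\,dP_Y$. Since $\phi_u$ is convex and continuous, the first statement follows from Jensen's inequality and bounded martingale convergence.

The family $\{\phi_u\}$ is closed under sums, maxima and multiplication by nonnegative rationals. Hence the differences form a vector lattice over $\mathbb Q$. This lattice contains the rational constants and separates points, so the Stone–Weierstrass theorem applies. ∎

**Theorem 3.2.** *$\Pi=\Pi_P$ for some computable $P$ if and only if $\Pi$ has lower semicomputable values.*

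Proof) The "only if" part follows from Lemma 3.1. Assume that $\Pi$ has lower semicomputable values. Let $G$ be the convex set of Bayes models of the form
$$R(\sigma,\tau)=\int\mu(\sigma)\,k(\tau\mid\mu)\,d\Pi(\mu),$$
where $k$ is a Markov kernel from $\mathcal M$ to $Y$. Moving the maximum inside the integral gives
$$v(R^{[n]},u)\le V_\Pi(u)\quad\text{for all }R\in G.\tag{4}$$

First we show that, for a rational array $c$ of level $n$,
$$d(c):=\inf_{R\in G}\|c-R^{[n]}\|_1$$
is upper semicomputable, uniformly in $c$. Regard an array $u$ of level $n$ as a decision problem with action set $\{0,1\}^n$, allowing real utilities. A kernel that outputs an optimal action shows that $\sup_{R\in G}\langle u,R^{[n]}\rangle=V_\Pi(u)$. By the separation theorem,
$$d(c)=\max_{\|u\|_\infty\le1}\bigl(\langle u,c\rangle-V_\Pi(u)\bigr).$$
The function being maximized is uniformly upper semicomputable at rational $u$, and it has Lipschitz constant at most $\|c\|_1+1$. Maximizing over finer and finer finite nets proves the claim.

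Let $(u_i,q_i)_{i\ge1}$ enumerate the pairs with $q<V_\Pi(u)$. Put $n_0=0$, $c_0=1$ and $r_0=1$. At step $i$, search for a level $n_i>n_{i-1}$ that is at least the length of $u_i$, a rational array $c_i$ of level $n_i$, and a rational $r_i\in(0,2^{-i})$ such that
$$d(c_i)<r_i,\qquad \|c_i^{[n_{i-1}]}-c_{i-1}\|_1+r_i<r_{i-1},\qquad v(c_i,u_i)-\|u_i\|_\infty r_i>q_i.\tag{5}$$
These conditions are r.e.

We show that the search ends. Take $R\in G$, with kernel $k$, such that $\|R^{[n_{i-1}]}-c_{i-1}\|_1<r_{i-1}$. Define a new kernel as follows. It draws the first $n_{i-1}$ bits according to $k$, then writes a fixed-length code of the first action that is optimal for $\mu$ in $u_i$, and then writes zeros. The resulting $R'\in G$ agrees with $R$ at level $n_{i-1}$. By choosing the coded action for each $\tau$, we see that $v(R'^{[n]},u_i)\ge V_\Pi(u_i)>q_i$ for large $n$. Thus (5) holds for such an $n$, a small $r_i$, and a rational $c_i$ close enough to $R'^{[n]}$.

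Choose $R_i\in G$ with $\|R_i^{[n_i]}-c_i\|_1<r_i$. By (5), $\|R_j^{[n_i]}-c_i\|_1<r_i$ for all $j\ge i$. Hence $R_j$ converges weakly to a Bayes model $P$ with $\|P^{[n_i]}-c_i\|_1\le r_i$ for all $i$. In particular, $P$ is computable.

By (3) and (5), $v(P^{[n_i]},u_i)>q_i$ for all $i$, so $V_{\Pi_P}\ge V_\Pi$. Inequality (4) passes to the limit $P$, so $V_{\Pi_P}\le V_\Pi$. By Lemma 3.1, $\Pi_P=\Pi$. ∎

**Theorem 3.3.** *$\Pi=\Pi_P$ for some computable and consistent $P$ if and only if $\Pi$ has lower semicomputable values and is orthogonal.*

Proof) If $P$ is computable and consistent, take $g$ from Theorem 2.1 part 3. Then $f(x):=P(\cdot\mid g(x))$, given a fixed value where the limit does not exist, shows that $\Pi_P$ is orthogonal.

Conversely, assume that $\Pi$ has lower semicomputable values and that $f$ witnesses orthogonality. Put $\nu:=\int\mu\,d\Pi$. Both $\nu(\sigma)$ and $-\nu(\sigma)$ are values of problems with one action, so $\nu$ is computable.

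Let $\mathcal F$ be the $\sigma$-algebra generated by $f$. For Borel sets $C\subseteq\Omega$ and $E\subseteq\mathcal M$, orthogonality gives
$$\nu(C\cap f^{-1}E)=\int_E\mu(C)\,d\Pi.\tag{6}$$
Thus $f$ has distribution $\Pi$ under $\nu$, and $f(x)$ is a version of the conditional distribution of $\nu$ given $\mathcal F$. For clopen $C$, (6) also gives
$$e(C):=\inf_{F\in\mathcal F}\nu(C\triangle F)=1-\int\max\{\mu(C),1-\mu(C)\}\,d\Pi .$$
Hence $e(C)$ is upper semicomputable, uniformly in $C$.

Enumerate the pairs $(C,\epsilon)$ with $\epsilon$ rational and $e(C)<\epsilon$. For the $i$-th pair, put $C_0:=C$ and search successively for clopen sets with
$$e(C_{j+1})<2^{-j-1}\epsilon,\qquad \nu(C_j\triangle C_{j+1})<2^{-j}\epsilon .$$
They exist: take $F\in\mathcal F$ with $\nu(C_j\triangle F)<2^{-j}\epsilon$ and approximate $F$ by a clopen set. The sets $C_j$ converge in measure, at a computable rate, to some $F_i\in\mathcal F$ with $\nu(C\triangle F_i)\le2\epsilon$. Every member of $\mathcal F$ can be approximated by clopen sets, so the $F_i$ are dense in $\mathcal F$.

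Put $g(x):=(1_{F_i}(x))_i$, and let $P$ be the distribution of $(x,g(x))$ under $\nu$. The clopen approximations show that $P$ is computable, and $P$ is consistent by Theorem 2.1 part 3. Since $g$ generates $\mathcal F$ up to null sets, $P(\cdot\mid g(x))=f(x)$ almost surely. Hence $\Pi_P=\Pi$. ∎

**Remark 3.4.** The description of an experiment by a distribution on probability measures is due to Blackwell [5], as is the duality between Markov kernels and decision problems. See Strassen [16] for its relation to martingales. The last part of the proof of Theorem 3.2 is an effective Baire category argument, cf. Brattka [6].

### 3.1 Relations between parametrizations

We use two standard facts about a computable measure; see [7].

- (Solovay) An ML-random point belongs to only finitely many members of a uniformly effectively open sequence whose measures are summable.
- If $\theta\in\mathcal R^U$, and for some $c>0$ the measure gives mass at least $c2^{-m}$ to $(\theta^m,1^m)$ for all $m$, then $(\theta,1^\infty)$ is ML-random. This follows from the Levin–Schnorr theorem.

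**Theorem 3.5.** *Assume that $P$ and $Q$ are computable and consistent and that $\Pi_P=\Pi_Q$. If $(x,y)\in\mathcal R^P$ and $(x,z)\in\mathcal R^Q$, then $P(\cdot\mid y)=Q(\cdot\mid z)$.*

Proof) The two models have the same marginal $\nu$ on $X$. Let $g$ and $h$ be their estimators from Theorem 2.1 part 3, and let $W$ be the distribution of $(x',g(x'),h(x'))$ when $x'$ has distribution $\nu$.

For clopen $C$, the number
$$\nu(C\triangle g^{-1}\Delta(\tau))=P(C\times\Delta(\tau)^c)+P(C^c\times\Delta(\tau))$$
is computable. So we can search for arbitrarily good clopen approximations of $g^{-1}\Delta(\tau)$, and likewise for $h$. Hence $W$ is computable.

By Theorem 2.1 part 2, there is a triple $(x,y',z')\in\mathcal R^W$. Its projections are random w.r.t. $P$ and $Q$, so disjointness of the sections gives $y'=y$ and $z'=z$. Therefore
$$L:=\lim_k W(\sigma\mid y^k,z^k)$$
exists. By symmetry, it suffices to prove that $L=P(\sigma\mid y)$.

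The function $h$ is $\mu$-almost surely constant for $\Pi_Q$-almost all $\mu$. Since $\Pi_P=\Pi_Q$, the third coordinate is $W$-almost surely a measurable function of the second. Given $k$, we can therefore find by search a number $m(k)>k$ and a map $h_k\colon\{0,1\}^{m(k)}\to\{0,1\}^k$ such that the event
$$E_k:=\{z'^{\,k}\ne h_k(y'^{\,m(k)})\}$$
has probability less than $4^{-k}$. The effectively open event $\{W(E_k\mid y'^{\,m(k)})>2^{-k}\}$ has probability at most $2^{-k}$. The point $(y,z)$ avoids both events for large $k$. For these $k$ we have $W(z^k\mid y^{m(k)})\ge1-2^{-k}$, and hence
$$|W(\sigma\mid y^{m(k)},z^k)-P(\sigma\mid y^{m(k)})|\le2^{-k}.\tag{7}$$

Put $k_0:=1$ and $k_{j+1}:=m(k_j)$. Interleave the two parameters computably so that the pairs of prefix lengths pass through all $(k_j,k_j)$ and all $(k_{j+1},k_j)$. By Theorem 2.1 part 1, the conditional probabilities of $\sigma$ converge along this interleaving of $(y,z)$. The first subsequence tends to $L$. By (7), the second tends to $P(\sigma\mid y)$. ∎

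For $p\in[0,1]$, put $\mu_p:=p\delta_{1^\infty}+(1-p)\delta_{0^\infty}$.

**Theorem 3.6.** *There are computable Bayes models $P^0$ and $P^1$ with the same mixing measure such that $\mu_{1/2}\in\mathcal T(P^1)\setminus\mathcal T(P^0)$.*

Proof) Let $0=\alpha_0<\alpha_1<\cdots$ be a computable sequence of rationals that converges to an ML-random real $\alpha<1$. Identify sequences $\theta$ with reals in $[0,1]$. For $b\in\{0,1\}$, put
$$T(t):=\tfrac14+\operatorname{dist}(t,\mathbb Z),\qquad p_m(\theta):=T(\theta+b\alpha_m),\qquad w_m:=e^{-4\alpha_m}.$$
The functions $\log T$ and $\log(1-T)$ are $4$-Lipschitz. Hence $w_mp_m(\theta)$ and $w_m(1-p_m(\theta))$ are nonincreasing in $m$.

Draw $\theta$ uniformly. Then draw $x\in\{0^\infty,1^\infty\}$ and $N\in\{0,1,\ldots,\infty\}$ so that
$$\Pr(x=1^\infty,N\ge m\mid\theta)=w_mp_m(\theta),\qquad \Pr(x=0^\infty,N\ge m\mid\theta)=w_m(1-p_m(\theta)).$$
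The parameter is $(\theta,1^N0x)$ if $N<\infty$, and $(\theta,1^\infty)$ otherwise. This defines a computable Bayes model $P^b$.

If $N<\infty$, the true model is $\mu_0$ or $\mu_1$. At $(\theta,1^\infty)$ it is $\mu_{T(\theta+b\alpha)}$. The event $N=\infty$ is independent of $\theta$ and has probability $w:=e^{-4\alpha}$. For both values of $b$, the number $T(\theta+b\alpha)$ is uniform on $[1/4,3/4]$, and $\Pr(x=1^\infty)=1/2$. Thus in both models the true model is $\mu_p$, where $p$ has distribution
$$w\cdot\mathrm{Unif}[\tfrac14,\tfrac34]+\tfrac{1-w}{2}(\delta_0+\delta_1).$$

The prior mass of $(\theta^m,1^m)$ is $2^{-m}w_m$. So $(\theta,1^\infty)$ is random if and only if $\theta\in\mathcal R^U$. For $b=1$, the random real $\theta=1/4-\alpha \pmod 1$ gives $\mu_{1/2}$. For $b=0$, this true model requires $\theta\in\{1/4,3/4\}$, and such a $\theta$ is not random. ∎

### 3.2 True models of positive probability

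**Theorem 3.7.** *A measure $\mu$ is an atom of $\Pi_P$ for some computable and consistent $P$ if and only if it is a normalized upper semicomputable measure.*

Proof) Let $\mu$ be such an atom, and take $g$ from Theorem 2.1 part 3. At most one $y$ satisfies $\mu(g^{-1}(y))=1$. Hence $\mu=P(\cdot\mid y)$ for an atom $y$ of the prior. Atoms of computable measures are computable, so
$$P_Y(\{y\})\,\mu(\sigma)=\inf_mP(\sigma,y^m)$$
is upper semicomputable.

Conversely, let $\kappa=c\mu$ be upper semicomputable. After multiplying by a rational, we may assume $c<1$. Let $q_m(\sigma)>\kappa(\sigma)$ be uniformly computable rationals that converge to $\kappa(\sigma)$.

We define rationals $a(\sigma)>\kappa(\sigma)$ level by level, starting with $a(\lambda):=1$. Given level $m$, search for values at level $m+1$ such that
$$d(\sigma):=a(\sigma)-a(\sigma0)-a(\sigma1)\ge0\quad(|\sigma|=m),\qquad \sum_{\sigma'\sqsupseteq\sigma,\ |\sigma'|=m+1}a(\sigma')\le q_m(\sigma)\quad(|\sigma|\le m).$$
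All strict upper bounds close enough to $\kappa$ satisfy these conditions, so the search ends. Telescoping gives
$$a(\sigma)=\kappa(\sigma)+\sum_{\sigma'\sqsupseteq\sigma}d(\sigma').\tag{8}$$

Choose uniformly computable, pairwise distinct points $x_\sigma\in\Delta(\sigma)$ that are not atoms of $\kappa$. To obtain $x_\sigma$, first extend $\sigma$ so as to avoid the finitely many points already chosen. Then search for successive proper extensions of $\kappa$-measure less than $2^{-1},2^{-2},\ldots$. Put
$$P:=\kappa\times\delta_{1^\infty}+\sum_\sigma d(\sigma)\,\delta_{x_\sigma}\times\delta_{1^{|\sigma|}0^\infty}.$$
By (8), $P$ is a probability measure and $P(\sigma,1^m)=a(\sigma)$ for $|\sigma|=m$. Every other entry of $P^{[m]}$ is a computable finite sum. Hence $P$ is computable.

The estimator that sends $x_\sigma$ to $1^{|\sigma|}0^\infty$ and all other points to $1^\infty$ shows that $P$ is consistent. The parameter $1^\infty$ has mass $c$ and true model $\mu$. ∎

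**Theorem 3.8.** *Let $p\in[0,1]$. There is a computable $P$ with $P_Y\{y\mid P(1\mid y)=p\}>0$ if and only if $p$ is a difference of two lower semicomputable reals.*

Proof) Put $M:=P(1\mid y)$ and assume $\Pr(M=p)>0$. For rational $t\in(0,1)$, define
$$L(t):=\min_{c\in[0,1]}\bigl(ct+E(M-c)^+\bigr).$$
For rational $c$, the number $E(M-c)^+$ is the value of a problem with two actions. The function being minimized is $1$-Lipschitz in $c$. Hence $L(t)$ is lower semicomputable.

Suppose $\Pr(M>p)<t<\Pr(M\ge p)$. Then this convex function of $c$ has negative left derivative and positive right derivative at $p$, so $L(t)=pt+E(M-p)^+$. Two such rationals $t<t'$ give
$$p=\frac{L(t')-L(t)}{t'-t}.$$

For the converse, we may assume $0<p<1$. Write $p=\lim p_m$ with $p_m=a_m-b_m$, where $a_m$ and $b_m$ are bounded, nondecreasing computable sequences of rationals. After dropping initial terms, $p_m\in[\epsilon,1-\epsilon]$ for a rational $\epsilon>0$. Put $w_m:=\exp(-(a_m+b_m)/\epsilon)$. Both $w_mp_m$ and $w_m(1-p_m)$ are nonincreasing, and $\lim w_m>0$. So $\mu_p$ is a normalized upper semicomputable measure, and Theorem 3.7 applies. ∎

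**Proposition 3.9.** *There is a computable $P$ such that some atom of $\Pi_P$ is not a normalized upper semicomputable measure.*

Proof) Code the countable set $D:=\{*,\circ\}\cup\{(e,k)\mid e,k\ge1\}$ computably by the sequences $0^j1^\infty$. Let $q_{e,s}\colon D\to\mathbb Q\cup\{\infty\}$ be uniformly computable and nonincreasing in $s$, such that every upper semicomputable function on $D$ equals $\lim_sq_{e,s}$ for some $e$.

We define a martingale of probability measures on $D$. The point $*$ always has mass $1/2$. The point $(e,k)$ starts with mass $w_{e,k}:=8^{-e-k}$, and $\circ$ has the remaining mass.

Run the following procedures for all $e$ in parallel. Procedure $e$ puts $\epsilon:=2^{-e-2}$ and performs both steps below for $k=1,2,\ldots$ in turn.

1. Wait for a stage at which $r:=q_{e,s}(*)\in(0,\infty)$ and $q_{e,s}(e,k)<(2+\epsilon)rw_{e,k}$. Then multiply the mass of $(e,k)$ by $1+\epsilon$ with probability $1/(1+\epsilon)$, and by $0$ otherwise.
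2. Wait until $q_{e,s}(*)<r(2+\epsilon)/(2+2\epsilon)$. Then multiply the mass of $(e,k)$ by $2^{e+k+1}$ with probability $2^{-e-k-1}$, and by $0$ otherwise.

The gambles are independent and fair, and their schedule does not depend on their outcomes. The mass of $(e,k)$ never exceeds $4\cdot4^{-e-k}$, and these bounds sum to $4/9$. So $\circ$ keeps nonnegative mass, and the tails are computably small.

Let the parameter list the outcomes of the gambles, padded with fair bits during waits. Let $P(\cdot\mid\tau)$ be the measure reached after the outcomes $\tau$. This defines a computable Bayes model.

For each $e$, at most one $k$ completes step 1 but not step 2. Suppose that these unfinished attempts all yield the factor $1+\epsilon$, and that every step 2 yields the factor $0$. This event determines the limit measure $\mu$. Its probability is at least
$$1-\sum_e2^{-e-2}-\sum_{e,k}2^{-e-k-1}=\tfrac14.$$
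So $\mu$ is an atom of $\Pi_P$.

Suppose that $q_{e,s}\to c\mu$ with $c>0$.

- If procedure $e$ waits forever in step 1 for some $k$, then $\mu(e,k)=w_{e,k}$. Since $q_{e,s}(*)\to c/2$, the condition of step 1 eventually holds.
- If it waits forever in step 2, then $c(1+\epsilon)w_{e,k}<(2+\epsilon)rw_{e,k}$. So the condition of step 2 eventually holds.

Thus all waits end. Step 2 then forces $q_{e,s}(*)\to0$, a contradiction. ∎

**Remark 3.10.** The construction in Theorem 3.7 generalizes those in [3, Example 2] and [19, Theorem 3.10]. The function $L$ in Theorem 3.8 comes from the variational formula for tail expectations of Rockafellar and Uryasev [15].

### 3.3 True models at individual ML-random parameters

**Lemma 3.11.** *From computable finite measures $\kappa$ and $\rho$, one can uniformly compute a measure $\kappa'\le\kappa$ such that $\kappa'(\Omega)\le\rho(\Omega)$ and every measure below both $\kappa$ and $\rho$ is below $\kappa'$.*

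Proof) Put $l(\sigma):=\min\{\kappa(\sigma),\rho(\sigma)\}$. Define
$$\kappa'(\lambda):=l(\lambda),\qquad \kappa'(\sigma0):=\max\{l(\sigma0),\ \kappa'(\sigma)-\kappa(\sigma1)\},\qquad \kappa'(\sigma1):=\kappa'(\sigma)-\kappa'(\sigma0).$$
Since $l(\sigma0)+l(\sigma1)\le l(\sigma)$, induction gives $l(\sigma)\le\kappa'(\sigma)\le\kappa(\sigma)$ for all $\sigma$. ∎

**Theorem 3.12.** *For every uniformly computable sequence $\rho_1,\rho_2,\ldots\in\mathcal M$, there is a computable $P$ such that $\mathcal T(P)$ contains every $\mu\in\mathcal M$ satisfying (2).*

Proof) By the Kučera–Gács theorem [9, 13], there is a computable monotone map $\Phi\colon S\to S$, with $\Phi(\lambda)=\lambda$, such that every infinite sequence equals $\lim_m\Phi(\theta^m)$ for some $\theta\in\mathcal R^U$. Read each complete block $0^a1$ of the output as the code of a pair $(r,i)$, where $r$ is a positive rational and $i\ge1$.

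For $\tau\in S$, define $\kappa_\tau$ as follows. Start with $\nu:=\sum_i2^{-i}\rho_i$, and apply Lemma 3.11 successively with the measures $r\rho_i$ listed by $\Phi(\tau)$. The measures $\kappa_\tau$ are uniformly computable and decrease as $\tau$ is extended. Put $\kappa_\theta:=\lim_m\kappa_{\theta^m}$.

Draw $\theta$ uniformly, and then draw $(x,z)$ from
$$\kappa_\theta\times\delta_{1^\infty}+\sum_{j\ge0}(\kappa_{\theta^j}-\kappa_{\theta^{j+1}})\times\delta_{1^j0^\infty}.$$
The parameter is $(\theta,z)$. For $|\tau|=m$ and $j<m$,
$$P(\sigma,(\tau,1^m))=2^{-m}\kappa_\tau(\sigma),\qquad P(\sigma,(\tau,1^j0^{m-j}))=2^{-m}(\kappa_{\tau^j}-\kappa_{\tau^{j+1}})(\sigma).$$
So $P$ is computable. If $\theta\in\mathcal R^U$ and $\kappa_\theta(\Omega)>0$, then $(\theta,1^\infty)$ is ML-random, and its true model is $\kappa_\theta/\kappa_\theta(\Omega)$.

Let $\mu$ satisfy (2). Choose $c>0$ with $c\mu\le\nu$, and pairs $(r_j,i_j)$ with $c\mu\le r_j\rho_{i_j}$ and $r_j\to c$. Take $\theta\in\mathcal R^U$ whose output lists these pairs. By Lemma 3.11, $\kappa_\theta\ge c\mu$ and $\kappa_\theta(\Omega)\le c$. Hence $\kappa_\theta=c\mu$. ∎

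For example, a single computable Bayes model has every $\mu_p$, $0\le p\le1$, among its true models. By Theorem 3.8, only countably many $p$ can occur with positive probability, even when the model is allowed to vary.

**Theorem 3.13.** *Assume that $P$ is computable, $y\in\mathcal R^{P_Y}$, and $\mu=P(\cdot\mid y)$ is a normalized lower semicomputable measure. Then for every $\epsilon>0$ there is $m$ with $\mu\le(1+\epsilon)P(\cdot\mid y^m)$.*

Proof) Suppose that for every $m$ there is $\sigma$ with $\mu(\sigma)>(1+\epsilon)P(\sigma\mid y^m)$. By rescaling with a rational, choose a lower semicomputable $\kappa=t\mu$ with $1/(1+\epsilon)<t<1$. Fix a rational $b$ with $1<b<t(1+\epsilon)$.

We define uniformly r.e. prefix-free sets $L_j$, starting with $L_0:=\{\lambda\}$. For each $\tau\in L_j$, search for $\sigma$ and a rational $q>0$ such that
$$q<\kappa(\sigma),\qquad bP(\sigma,\tau)<qP_Y(\tau).$$
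For the first pair found, put
$$O_\tau:=\bigcup\{\Delta(\tau')\mid\tau'\sqsupseteq\tau,\ P(\sigma,\tau')>qP_Y(\tau')\}.$$
Summing over the minimal such $\tau'$ gives
$$P_Y(O_\tau)\le P(\sigma,\tau)/q<P_Y(\tau)/b.$$
Enumerate $O_\tau$ as a disjoint union of cylinders, and put their strings into $L_{j+1}$. The open set generated by $L_j$ then has measure at most $b^{-j}$.

If $\tau\in L_j$ is a prefix of $y$, the search ends by our assumption. Moreover $P(\sigma\mid y^m)\to\mu(\sigma)\ge\kappa(\sigma)>q$, so $y\in O_\tau$. Thus every $L_j$ contains a prefix of $y$, which contradicts $y\in\mathcal R^{P_Y}$. ∎

The iterated construction of a test is standard; compare [4, Lemma 3.3].

**Corollary 3.14.** *Let $O$ be an effectively open set with $U(O)\le1/2$ that contains all computable sequences, for example the first level of a universal ML-test. Let $\epsilon>0$ be rational. Then the probability measure $\mu$ proportional to $(1+\epsilon1_O)U$ belongs to $\mathcal T(P)$ for no computable $P$.*

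Proof) Suppose otherwise. Choose a rational $\delta>0$ such that $r:=(1+\delta)(1+\epsilon/2)<1+\epsilon$. By Theorem 3.13, $\mu\le(1+\delta)\rho$ for some computable $\rho\in\mathcal M$. Hence
$$r\rho\ge(1+\epsilon1_O)U.\tag{9}$$
The inequality $r\rho(\sigma)<(1+\epsilon)2^{-|\sigma|}$ holds for $\sigma=\lambda$. If it holds for $\sigma$, then it holds for $\sigma0$ or $\sigma1$, and we can find such a child by search. So it holds along a computable sequence. That sequence has a prefix $\sigma$ with $\Delta(\sigma)\subseteq O$, which contradicts (9). ∎

**Theorem 3.15.** *Assume that $P$ is computable, $y\in\mathcal R^{P_Y}$, and $\mu=P(\cdot\mid y)$ is stationary and ergodic. Then $\mu$ is computable with oracle $y$.*

Proof) Let $A_n(\sigma,x)$ be the proportion of the first $n$ positions of $x$ at which an occurrence of $\sigma$ begins. Fix $k$. A *guess* $\gamma$ consists of a number $n\ge1$ and rationals $(q_\sigma)_{|\sigma|\le k}$. Put
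$$e_\gamma(x):=\max_{|\sigma|\le k}|A_n(\sigma,x)-q_\sigma|,\qquad M_\gamma(\tau):=\int e_\gamma\,dP(\cdot\mid\tau).$$
The function $e_\gamma$ depends on finitely many bits. So $M_\gamma$ is a nonnegative martingale w.r.t. $P_Y$, computable on strings of positive prior mass, and $M_\gamma(y^m)\to\int e_\gamma\,d\mu$.

Consider the following algorithm with oracle $y'$. At stage $m$ it reads $y'^{\,m}$ and computes $M_\gamma(y'^{\,m})$, with error less than $4^{-k}$, for the first $m$ guesses. It stops with the first guess whose computed value is below $2\cdot4^{-k}$. The strings at which it stops form a prefix-free set, and at such a string the chosen guess has $M_\gamma<3\cdot4^{-k}$.

By the ergodic theorem, some guess has $\int e_\gamma\,d\mu<4^{-k}$. Hence the algorithm stops on $y$.

Let $O_k$ be the set of $y'$ on which the algorithm stops with some guess $\gamma$ and $M_\gamma$ later exceeds $2^{-k}$. These sets are uniformly effectively open, and the maximal inequality gives $P_Y(O_k)\le3\cdot2^{-k}$. So $y\notin O_k$ for large $k$. For these $k$, the guess produced from $y$ satisfies $\int e_\gamma\,d\mu\le2^{-k}$.

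By stationarity, $\int A_n(\sigma,x)\,d\mu=\mu(\sigma)$. Therefore $|\mu(\sigma)-q_\sigma|\le2^{-k}$ for all $|\sigma|\le k$. ∎

Nothing is assumed here about the conditional distributions at other parameters. Ergodicity cannot be omitted: by Theorems 3.7 and 3.8 and their proofs, the stationary measure $\mu_\alpha$ is a true model at $1^\infty$.

Proof of Theorem 2.4)

Part 1 consists of Theorems 3.2 and 3.3.

The first statement of part 2 is Theorem 3.5. For $y\in\mathcal R^{P_Y}$, Theorem 2.1 part 2 supplies $x$ with $(x,y)\in\mathcal R^P$, and then $z$ with $(x,z)\in\mathcal R^Q$. Hence $\mathcal T(P)\subseteq\mathcal T(Q)$, and equality follows by symmetry. The last statement is Theorem 3.6.

Part 3 follows from Theorems 3.7 and 3.8 and Proposition 3.9.

For part 4, the set of $\tau$ with $P_Y(\tau)>0$ is r.e., so the measures $P(\cdot\mid\tau)$ can be listed as a uniformly computable sequence. Now apply Theorems 3.12 and 3.13 and Corollary 3.14.

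Part 5 follows from Theorem 3.15 and Theorem 2.1 part 4. ∎

## 4. Discussions

We compare our criterion with computability of the mixing measure, apply it to two classical families, and state what is left open.

### 4.1 Bayes models and computable mixing measures

By Lemma 3.1 and a search for uniform approximations, $\Pi$ is a computable measure on the computable metric space $\mathcal M$ if and only if its values are uniformly computable. The same holds with an oracle. A uniformly computable parametric model with a computable prior has a computable mixing measure. For a general computable Bayes model, Theorem 3.2 shows that the mixing measure is computable with the halting problem $\emptyset'$ as oracle.

A map is *layerwise computable* if it can be computed on ML-random points from the point and a bound on its randomness deficiency. Hoyrup and Rojas [11] showed that such a map sends the ML-random points onto the ML-random points of the image measure. The result relativizes.

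**Proposition 4.1.** *If $P$ is computable and $\Pi_P$ is computable with oracle $B$, then*
$$\{P(\cdot\mid y)\mid y\in\mathcal R^{P_Y,B}\}=\mathcal R^{\Pi_P,B}.$$

Proof) We use the standard $L^2$ estimate for martingales. Orthogonality of increments gives
$$\int\bigl(P(\sigma\mid y)-P(\sigma\mid y^m)\bigr)^2dP_Y=\int\mu(\sigma)^2d\Pi_P-\int P(\sigma\mid y^m)^2dP_Y.$$
The right side is computable with oracle $B$ and tends to $0$. Find $m(k)$ such that its sum over $|\sigma|\le k$ is below $8^{-k}$.

By the maximal inequality, the set of $y$ with $|P(\sigma\mid y^m)-P(\sigma\mid y^{m(k)})|>2^{-k}$ for some $|\sigma|\le k$ and $m\ge m(k)$ has measure at most $2^{-k}$. These sets are uniformly effectively open with oracle $B$. So $y\mapsto P(\cdot\mid y)$ is layerwise computable with oracle $B$, and [11] applies. ∎

Take $B=\emptyset'$. Then $\mu$ is true at a $\emptyset'$-random parameter of some computable Bayes model if and only if $\mu\in\mathcal R^{\Pi,\emptyset'}$ for some $\Pi$ with lower semicomputable values. In particular, the dependence on the parametrization in Theorem 3.6 disappears at $\emptyset'$-random parameters.

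### 4.2 Classical statistical models

**Proposition 4.2.** *Assume that $\Pi$ is concentrated on stationary ergodic measures. Then $\Pi$ is the mixing measure of a computable Bayes model if and only if it is computable. In that case the Bayes model can be chosen consistent.*

Proof) By the ergodic theorem, $\Pi$ is orthogonal. So the "if" part and the last statement follow from Theorem 3.3.

Conversely, let $\Pi=\Pi_P$ with $P$ computable. The computable number
$$\sum_{|\sigma|=\ell}\int|A_n(\sigma,x)-P(\sigma\mid y^n)|\,dP$$
tends to $0$, by the ergodic theorem and martingale convergence. By stationarity and Jensen's inequality, it is an upper bound for
$$\sum_{|\sigma|=\ell}\int|P(\sigma\mid y)-P(\sigma\mid y^n)|\,dP_Y.$$
Hence the convergence in Lemma 3.1 has a computable rate, and the values of $\Pi$ are uniformly computable. ∎

Freer and Roy [8] proved that a computable exchangeable process has a computable de Finetti measure. Hoyrup [10] showed that the ergodic decomposition of a computable stationary process need not be computable. By Proposition 4.2 and uniqueness of the ergodic decomposition, such a process is not the marginal of any computable Bayes model whose true models are almost surely stationary and ergodic.

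**Example 4.3** (Dirichlet processes). Let $\Pi_t$ be the Dirichlet process [12] with concentration $t>0$ and computable base measure $\nu$, where $\nu$ is not a point mass. Then $\Pi_t$ is the mixing measure of a computable Bayes model if and only if $t$ is upper semicomputable.

For necessity, choose $\sigma$ with $a:=\nu(\sigma)\in(0,1)$. The square function is the supremum of its rational tangents. So lower semicomputable values imply that
$$\int\mu(\sigma)^2\,d\Pi_t=a^2+\frac{a(1-a)}{1+t}$$
is lower semicomputable, and hence that $t$ is upper semicomputable.

For sufficiency, let $t_j\downarrow t$ be a computable sequence of rationals. The moments of $\Pi_{t_j}$ are uniformly computable and converge to those of $\Pi_t$. Hence the same holds for the values. Letac and Piccioni [14] proved that, for a base measure on $\mathbb R^d$ with finite mean, the expectation of a convex function of the random mean of a Dirichlet process is nonincreasing in the concentration. Apply this to the distribution that $\nu$ induces on the vertices of the simplex over $\{0,1\}^\ell$. It gives $V_{\Pi_{t_j}}(u)\uparrow V_{\Pi_t}(u)$, and Theorem 3.2 applies.

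Thus concentration $1-\alpha$ occurs in a computable Bayes model, and concentration $\alpha$ does not.

### 4.3 Randomness of true models

By Theorem 2.1, every true model is concentrated on the ML-random sequences of a computable measure. Corollary 3.14 shows that this condition is not sufficient, even for measures with nearly constant density. Condition (2) is sufficient, but it is not necessary in general. Indeed, if $x\in\mathcal R^U$, then $\delta_x$ is a true model of the Bayes model in which the sample equals the uniformly distributed parameter, and no multiple of a computable measure dominates $\delta_x$.

We do not know a criterion that covers all measures at ML-random parameters, nor whether $\bigcup_P\mathcal T(P)$, taken over all computable $P$, is a Borel set.
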